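# Memory-Optimal Change Point Localization in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods locate a change in a high-dimensional regression by reading the data twice: once to estimate the direction of the change, and once to project on that direction. We ask what is lost when the second reading is not allowed. Suppose that $n$ observations with $p$ covariates arrive in time order, that the coefficients are $s$-sparse and change by at least $\kappa$, and that only $M\gtrsim p\log(pn)$ bits can be carried from one observation to the next. Under the usual signal-to-noise condition, we show that the minimax error for locating a change is of exact order
$$\frac1{\kappa^2}\Big(1+\sqrt{\frac{p\psi}{M}}\Big),\qquad \psi=\min\{s,\ \sqrt p,\ \kappa^{-2}\}.$$
When $\psi\ge\log(pn)$, the offline accuracy $\kappa^{-2}$ therefore costs $\Theta(p\psi)$ bits in one pass, which can be as much as $p^{3/2}$. Two passes need only $O(p\log(pn))$ bits. Our algorithm runs in time $O(np)$, handles multiple change-points and does not know the design covariance. The lower bound holds for every algorithm, however long the segments are.

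## 1. Introduction

A change in a regression coefficient may be invisible in the response and in every single covariate. Wang, Zhao, Lin and Willett (2021) expose it by projection. Their Variance Projected Wild Binary Segmentation (VPWBS) estimates the direction $u$ of the change, returns to the data, and looks for a change in the mean of the scalar series $u^\top x_ty_t$. They regard this second stage as essential for their localization rate.

The two stages run against the order of time. The direction is learned from observations that come well after the change, but it is applied to observations at the change. An algorithm that cannot go back has to compress those observations before it knows which projection it will need. In this paper we determine the cost of doing so.

**Model 1.** For $1\le t\le n$,
$$y_t=x_t^\top\beta_t^*+\varepsilon_t,$$
where all $x_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta^*_t$ is constant on each segment $(\eta_{k-1},\eta_k]$.

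An **$M$-bit one-pass algorithm** has a state in $\{0,1\}^M$. At time $t$ it computes a new state, and may write a location to a write-only output. Both are arbitrary measurable functions of $t$, the old state, $(x_t,y_t)$ and a random seed independent of the data.

**Notation.** We put $L=\log(pn)$. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. We write $[x]_a^b$ for $x$ clipped to $[a,b]$. Total variation, Kullback–Leibler divergence and mutual information are denoted by $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal I$. Positive constants $c,C,C_0,\dots$ depend only on $c_x$ and $C_x$ below. Localization errors are counted in observations.

The offline theory of Model 1 is well developed. After the work of Lee, Seo and Shin (2016) and Leonardi and Bühlmann (2016), VPWBS located multiple changes of size $\kappa$ with error $O(\kappa^{-2}\log n)$ for coefficients of bounded norm. Xu, Wang, Zhao and Yu (2024) obtained the rate $\kappa^{-2}$ and limit distributions. Cho, Kley and Li (2025) and Cho and Li (2025) scan the vectors $x_ty_t$ directly, the latter in time $O(np)$ for one change. All these procedures revisit the data.

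Online methods limit storage, but their guarantees are on the scale of the detection delay. For a change in mean, Moen (2025) attains a nearly optimal delay while storing $O(p\log n)$ numbers. Chen, Wang and Samworth (2024), whose work is the closest to ours, store $O(p^2\log p)$ numbers and give a confidence interval of length $s/\kappa^2$ up to logarithms.

Memory lower bounds are known for sparse regression (Steinhardt and Duchi, 2015) and for detecting planted structures (Garg, Hastings, Pabbaraju and Sharan, 2026). These bounds trade memory against sample size. Ta and Vu (2026) give space bounds for finding a decision-tree split in a worst-case stream. We know of no earlier lower bound on the memory needed to localize a high-dimensional change.

**Assumption 1.**
**a.** [Design] $c_xI_p\preceq\Sigma\preceq C_xI_p$ for known constants $0<c_x\le1\le C_x$.
**b.** [Sparsity and scale] $\|\beta_t^*\|_0\le s$ and $\|\beta_t^*\|_2\le1$ for all $t$, and $\sigma\le1$.

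**Key quantities.** Let $\delta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k}$ and $\kappa_k=\|\delta_k\|_2$. Let $\kappa\in(0,1]$ be a lower bound on all $\kappa_k$, and $\Delta$ a lower bound on all segment lengths. The numbers $\kappa$ and $s\in\{1,\dots,p\}$ are given to the algorithm. Define
$$\psi=\min\{s,\sqrt p,\kappa^{-2}\}.$$
Up to a logarithm, $\psi/\kappa^2$ is the number of observations needed to notice a change. Its three terms correspond to those in the detection boundary of Ingster, Tsybakov and Verzelen (2010).

**Our contributions.** We give a one-pass algorithm for multiple change-points (Theorem 2) and a matching lower bound (Theorem 3). Consider one change-point, with $\Delta\kappa^2\ge CsL$, $n\ge3\Delta$ and $M\ge CpL$. The smallest error that an $M$-bit one-pass algorithm can guarantee with probability $4/5$ is then of order
$$\frac1{\kappa^2}\Big(1+\sqrt{\frac{p\psi}M}\Big),\tag{1}$$
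with no logarithmic gap. This has three consequences.

- With $O(pL)$ bits, the error is smaller than the delay scale $\psi/\kappa^2$ by a factor of order at least $\sqrt\psi$.
- If $\psi\ge L$, the offline rate $\kappa^{-2}$ takes $\Theta(p\psi)$ bits. Longer segments do not reduce this amount.
- A second pass achieves the offline rate with $O(pL)$ bits (Corollary 1). For large $\psi$, every algorithm with nearly linear memory must therefore return to the data, as VPWBS does.

| Method | Error | Storage | Access to data |
|---|---|---|---|
| VPWBS | $\kappa^{-2}\log n$ | whole sample | unrestricted |
| Xu et al. (2024) | $\kappa^{-2}$ | whole sample | unrestricted |
| Chen et al. (2024), mean model | $s\kappa^{-2}$, up to logs | $O(p^2\log p)$ numbers | one pass |
| Theorems 2 and 3 | $\kappa^{-2}(1+\sqrt{p\psi/M})$ | $M$ bits | one pass |
| Corollary 1 | $\kappa^{-2}$ | $O(pL)$ bits | two passes |

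*Table 1: Guarantees for one change-point at a fixed confidence level.*

Section 2 describes the framework and a screening procedure. Section 3 gives the estimator, Section 4 the lower bound, and Section 5 a discussion. The proofs are in the appendices.

## 2. A One-Pass Framework and Bookmark Based Screening

### 2.1 Projection after compression

Since $\mathbb E(x_ty_t)=\Sigma\beta_t^*$, the mean of $u^\top x_ty_t$ jumps by $u^\top\Sigma\delta_k$ at $\eta_k$. Projection commutes with summation over time. We can therefore store sums of $x_ty_t$ over blocks of length $\ell$, and project them once $u$ is known.

The accuracy is not limited to $\ell$. For a good direction, the projected sum over the block containing the change has a mean that is linear in $\eta_k$, with slope of order $\kappa$. Its standard deviation is of order $\sqrt\ell$. It thus determines $\eta_k$ to within $\sqrt\ell/\kappa$.

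We will spend $O(1)$ bits on each block sum, so each coordinate can hold about $M/p$ of them. If these cover a stretch of length $\psi/\kappa^2$, then $\ell\asymp p\psi/(M\kappa^2)$, which leads to (1).

The difficulty is to hold the right stretch, since a reliable alarm may come too late. We let each coordinate keep its own unreliable guess of the change time, called its *bookmark*, and store only the data near that guess. After the alarm, we project on coordinates whose bookmarks agree. Coordinatewise CUSUM recursions (Page, 1954) were used for detection and inference by Mei (2010) and Chen et al. (2024). Here they decide what is remembered.

### 2.2 Bookmark screening

As in VPWBS, odd times are used to find the direction and even times to find the location. Cut the time axis into *chunks* of length $w$ and *epochs* of length $H$, where $4$ divides $w$ and $w$ divides $H$. Write $\langle\cdot\rangle_T$ for the average over the odd times in an interval $T$, and put
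$$\tau=\frac{c_x\kappa}{20\sqrt s}.$$

**Algorithm 1 (Bookmark screening).** Repeat the following cycle until the data end.

1. *Training.* On the next epoch, compute $\widehat\beta$ by the iterative hard thresholding of Lemma 2. Put $r_t=y_t-x_t^\top\widehat\beta$. On the following epoch $E$, compute $\widehat m=\langle xy\rangle_E$ and $\widehat v=\langle r^2\rangle_E$.

2. *Watching.* Call the subsequent chunks $T_1,T_2,\dots$, and let $T_i',T_i''$ be the halves of $T_i$. Fix one applicable line below. Coordinate $j$ receives the vote $\chi_{ij}=+1$ if its inequality holds, and $\chi_{ij}=-1$ otherwise:
$$\begin{aligned}
|\langle x_jy\rangle_{T_i}-\widehat m_j|&>3\tau&&\text{if }\psi=s,\\
\langle xr\rangle_{T_i'}^\top\langle xr\rangle_{T_i''}&>c_x^2\kappa^2/16&&\text{if }\psi=\sqrt p,\\
\langle r^2\rangle_{T_i}-\widehat v&>c_x\kappa^2/8&&\text{if }\psi=\kappa^{-2}.
\end{aligned}$$
The bookmark $\nu_j$ is the first minimizer so far of $i\mapsto\sum_{i'\le i}\chi_{i'j}$.

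3. *Alarm.* Raise an alarm after the first watched epoch $E$ with $\|\langle xy\rangle_E-\widehat m\|_\infty\ge8\tau$. Watch one more epoch $E'$, and set $\widehat d=\langle xy\rangle_{E'}-\widehat m$.

4. *Report.* Let $\widehat D=\{j:|\widehat d_j|\ge8\tau\}$. Choose $\widehat\nu$ so that $J=\{j\in\widehat D:\nu_j=\widehat\nu\}$ maximizes $\|\widehat d_J\|_2$. Report
$$u=\widehat d_J/\|\widehat d_J\|_2\quad\text{and}\quad(t_0,t_0+4w]=T_{\widehat\nu-1}\cup\dots\cup T_{\widehat\nu+2}.$$

Here and in Algorithm 2, undefined quantities may be given arbitrary values.

**Assumption 2.** [SNR] $\Delta\kappa^2\ge C_{snr}\,s\log(pn)$ for a sufficiently large constant $C_{snr}$.

This is the signal condition of VPWBS, with a constant in place of a diverging sequence.

**Theorem 1.** *Let $1\le\gamma\le2L$ and $w_0=C_w\gamma\psi/\kappa^2$. Let $w\in[w_0,3w_0]$ be a multiple of $4$, and let $H$ be the least multiple of $w$ that is at least $C_HsL/\kappa^2$. Choose $C_w$, $C_H$ and $C_{snr}$ sufficiently large, in this order. Under Assumptions 1 and 2, with probability at least $1-(pn)^{-2}-Ke^{-\gamma}/2$, Algorithm 1 makes exactly $K$ reports, and the $k$th satisfies*
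$$t_0+w\le\eta_k<t_0+3w,\qquad u^\top\Sigma\delta_k\ge c_x\kappa_k/4.\tag{2}$$

The window length carries no factor $\log(pn)$, and the coordinates that hold the window retain a constant share of the change.

## 3. One-Pass Variance Projection

Given the budget $M$, let $B$ be the largest even integer not exceeding $\min\{w_0,M/(C_Bp)\}$, where $C_B$ is a large constant. Put $\ell=2\lceil w_0/(2B)\rceil$ and $w=B\ell$. Then $w$ is a multiple of $4$ in $[w_0,3w_0]$, and each chunk consists of $B$ blocks of length $\ell$.

**Algorithm 2 (One-pass variance projection).** Run Algorithm 1 together with the following two stages.

*Stage 1: compression.* For each block $b$ and coordinate $j$, compute
$$q_{bj}=\Big\lfloor\frac2{\sqrt\ell}\sum_{t\in\text{block }b,\ t\text{ even}}x_{tj}y_t+U_{bj}\Big\rfloor,$$
where the $U_{bj}$ are independent and uniform on $[0,1]$. The $B$ integers of one coordinate in one chunk form a *record*. Store its first entry and its successive differences, using a prefix code that spends $O(\log(2+|q|))$ bits on an integer $q$. Coordinate $j$ keeps only the record under construction, the two latest records, and the records of $T_{\nu_j-1},\dots,T_{\nu_j+2}$.

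*Stage 2: projection.* When Algorithm 1 reports $(u,t_0)$, number the blocks of the window $1,\dots,4B$ and put $z_b=\ell^{-1/2}\sum_{j\in J}u_jq_{bj}$. Let $\bar z_-$ and $\bar z_+$ be the averages of the first and last $B$ values. Set
$$\phi_b=\frac{\bar z_+-z_b}{\bar z_+-\bar z_-},\qquad\widetilde b\in\operatorname*{arg\,max}_{B\le b\le3B}\ \sum_{b'\le b}\Big(\phi_{b'}-\frac12\Big),$$
and output
$$\widehat\eta=t_0+\ell\Big(\widetilde b-5+\Big[\sum_{b=\widetilde b-4}^{\widetilde b+5}\phi_b\Big]_0^{10}\Big).$$

The number $\phi_b$ estimates the fraction of block $b$ that precedes the change. A bookmark can move only to the chunk just completed, so the records it needs are still available. Unbiased rounding followed by variable-length coding is a standard device; see Alistarh et al. (2017).

**Theorem 2.** *Suppose the conditions of Theorem 1 hold and $M\ge C_MpL$ for a sufficiently large constant $C_M$. Then Algorithm 2 can be implemented as an $M$-bit one-pass algorithm with $O(np)$ arithmetic operations. Its outputs $\widehat\eta_1,\dots,\widehat\eta_{\widehat K}$ satisfy*
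$$\mathbb P\Big\{\widehat K=K;\ |\widehat\eta_k-\eta_k|\le C\gamma\Big(\frac1{\kappa_k^2}+\frac1{\kappa\kappa_k}\sqrt{\frac{p\psi}M}\Big)\text{ for all }k\Big\}\ge1-\frac1{pn}-Ke^{-\gamma}.$$

**Corollary 1.** *Under the conditions of Theorem 1, two passes and $O((K+1)pL)$ bits suffice to obtain $\widehat K=K$ and $|\widehat\eta_k-\eta_k|\le C\gamma/\kappa_k^2$ for all $k$, with the same probability.*

**Discussion on tuning parameters.** The inputs $(s,\kappa,\gamma,M)$ determine all lengths and thresholds. The algorithm does not use $K$, $\Delta$, $\sigma$ or $\Sigma$. Taking $\gamma=2$ gives the upper bound in (1). Taking $\gamma=2\log n$ and $M\asymp p(\psi+L)$ gives the error $O(\kappa^{-2}\log n)$ of VPWBS simultaneously for any number of changes.

## 4. A Lower Bound for All One-Pass Algorithms

Let $\widehat\eta$ denote the first output of an algorithm, with $\widehat\eta=\infty$ if there is none.

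**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1\le s\le p$ and $\kappa\in(0,1]$, and let $\Delta\ge s/\kappa^2$, $n\ge3\Delta$ and $M\ge p$ be integers. For every $M$-bit one-pass algorithm there is an instance of Model 1 satisfying Assumption 1, with $\Sigma=I_p$, $\sigma=1$, $K=1$, $\eta_1\in[\Delta,2\Delta]$ and $\kappa_1\in[\kappa,2\kappa]$, on which*
$$\mathbb P\Big\{|\widehat\eta-\eta_1|\ge\frac c{\kappa^2}\Big(1+\sqrt{\frac{p\psi}M}\Big)\Big\}\ge\frac14.$$

We hide the change in a window of length about $\psi/\kappa^2$, which is too short to reveal its direction. We split the window into cells and disclose the direction when the window ends. The memory must be shared among all cells and all coordinates, and only a small part of it turns out to be relevant.

To quantify this, we use the chain rule as in augmented indexing (Miltersen, Nisan, Safra and Wigderson, 1998), together with a tensorized strong data processing inequality (Ahlswede and Gács, 1976; Ahlswede and Csiszár, 1986).

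One more argument is needed to avoid losing a logarithm, because an algorithm may favor coordinates that begin to look promising. It can favor a coordinate only if it has not already forgotten it. Step 4 of the proof turns this into a martingale inequality. Accounting for information over all times of a stream appears in Braverman, Garg and Woodruff (2020).

**Remark 1.** The proofs also cover the mean model $X_t\sim\mathcal N(\beta_t^*,I_p)$, with $\kappa\le1/2$ and $\psi=\min\{s,\sqrt p\}$. In the algorithms, replace $x_t(y_t-x_t^\top b)$ by $X_t-b$ for every $b$ that occurs, including $b=0$. In the lower bound, take $y_t\equiv1$ in (7), which is then exact. The term $\kappa^{-2}$ in $\psi$ is specific to regression, where a change in any direction raises the residual variance.

## 5. Discussion

Detecting a change and estimating the coefficients each take $O(pL)$ bits in one pass. Locating the change at the offline rate can take polynomially more, and (1) gives the accuracy at every intermediate budget. The gap arises for small changes that affect many coefficients. If $s$ is bounded or $\kappa$ is of constant order, one pass with $O(pL)$ bits already attains the offline rate.

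We have not determined the rate for budgets below $pL$, and our algorithm does not adapt to unknown $s$ and $\kappa$. The constants were chosen for the proofs, and we report no numerical experiments.

## References

- Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* 32.
- Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4.
- Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. *FOCS*.
- Chen, Y., Wang, T. and Samworth, R. J. (2024). Inference in high-dimensional online changepoint detection. *J. Amer. Statist. Assoc.* 119.
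- Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.
- Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Lee, S., Seo, M. H. and Shin, Y. (2016). The lasso for high dimensional regression with a possible change point. *J. R. Stat. Soc. B* 78.
- Leonardi, F. and Bühlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.
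- Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* 97.
- Miltersen, P. B., Nisan, N., Safra, S. and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *J. Comput. System Sci.* 57.
- Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
- Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.
- Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.
- Ta, H. and Vu, H. T. (2026). Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, D., Zhao, Z., Lin, K. Z. and Willett, R. (2021). Statistically and computationally efficient change point localization in regression settings. *J. Mach. Learn. Res.* 22.
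- Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.

## Appendix A. Proofs Related to Theorem 1

**Proof of Theorem 1.** Since $w\le6C_wsL/\kappa^2$, the choice of constants gives $H\ge2w$ and $\Delta\ge6H$. Put $c_0=c_x/(8C_x)$.

**Step 1.** Let $\mathcal G$ be the event that the following statements hold, whether or not the algorithm uses the epochs concerned.

- On every epoch $E$ with constant coefficient $\beta$, we have $\|\langle xy\rangle_E-\Sigma\beta\|_\infty\le\tau$, and the conclusion of Lemma 2 holds.
- If $\psi=\kappa^{-2}$, then training on any two consecutive epochs of one segment gives
$$|\widehat v-\sigma^2-(\beta-\widehat\beta)^\top\Sigma(\beta-\widehat\beta)|\le c_x\kappa^2/32.$$

We have $\sqrt{L/H}\le\kappa/\sqrt{C_Hs}$, and this is at most $\kappa^2/\sqrt{C_H}$ when $\psi=\kappa^{-2}$. Lemma 1 with $\zeta=5L$, Lemma 2 and a union bound give $\mathbb P(\mathcal G)\ge1-(pn)^{-2}$.

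**Step 2.** Fix $k$. Put $d=\Sigma\delta_k$ and $D=\{j:|d_j|\ge6\tau\}$. The support $\mathcal S$ of $\delta_k$ has at most $2s$ elements, and
$$\|d_{\mathcal S}\|_2\ge\delta_k^\top\Sigma\delta_k/\kappa_k\ge c_x\kappa_k.$$
Consider any $\widehat d$ with $\|\widehat d-d\|_\infty\le2\tau$, and let $\widehat D=\{j:|\widehat d_j|\ge8\tau\}$. Outside $\widehat D$ we have $|d_j|\le10\tau$, so
$$\|d_{\widehat D}\|_2^2\ge c_x^2\kappa_k^2-200s\tau^2\ge c_x^2\kappa_k^2/2.$$
It follows that
$$\widehat D\subset D,\qquad\frac34\le\frac{d_j}{\widehat d_j}\le\frac54\ \text{ for }j\in\widehat D,\qquad\|\widehat d_{\widehat D}\|_2^2\ge\frac8{25}c_x^2\kappa_k^2.\tag{3}$$

Suppose that $\mathcal G$ holds and that training took place in segment $k$. An epoch inside that segment raises no alarm, since its statistic is at most $2\tau$. An epoch inside segment $k+1$ does raise one, since the set $\widehat D$ in (3) is nonempty.

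Let $e_k$ be the index of the epoch containing $\eta_k+1$. Then $e_1\ge7$ and $e_{k+1}\ge e_k+6$, and epochs $e_k+1,\dots,e_k+5$ lie in segment $k+1$. By induction on $k$, the following hold on $\mathcal G$.

- The $k$th training lies in segment $k$ and ends no later than epoch $e_k-2$.
- The $k$th alarm follows epoch $e_k$ or $e_k+1$.
- The $k$th cycle ends with epoch $e_k+1$ or $e_k+2$.

The cycle after the last change raises no alarm. Thus exactly $K$ reports are made, and each reported $\widehat d$ satisfies (3).

**Step 3.** The end of the $k$th training is a stopping time. Condition on the data up to that time. Suppose that this training lies in segment $k$, ends by epoch $e_k-2$, and meets the bounds of Step 1. This event is determined by the conditioning and contains $\mathcal G$.

Define votes for all chunks up to the end of epoch $e_k+2$, whether or not the cycle lasts that long. They are conditionally independent across chunks. Let $T_{i^*}$ contain $\eta_k+1$. Call a vote *wrong* if it is $+1$ with $i<i^*$, or $-1$ with $i>i^*$.

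Put $\zeta=2\gamma+C_0$, where $C_0$ is fixed in Step 4 and does not depend on $C_w$. We show that, for $j\in D$, each vote is wrong with probability at most $\alpha=3e^{-\zeta}$. For chunks and half-chunks, the scalar deviation bound in Lemma 1 is
$$\epsilon=C\sqrt{\zeta/w}\le C'\kappa/\sqrt{C_w\psi}.$$
Let $\beta$ be the coefficient on the chunk. Before the change, $\|\beta-\widehat\beta\|_2\le c_0\kappa$. After it, $\|\beta-\widehat\beta\|_2\ge\kappa/2$.

*Case $\psi=s$.* For large $C_w$ we have $\epsilon<2\tau$. The quantity $|(\Sigma\beta)_j-\widehat m_j|$ is at most $\tau$ before the change and at least $5\tau$ after it. The vote is therefore correct with probability at least $1-e^{-\zeta}$.

*Case $\psi=\sqrt p$.* Write the two half-chunk averages as $m+\xi'$ and $m+\xi''$, where $m=\Sigma(\beta-\widehat\beta)$. Apply Lemma 1 to $m^\top\xi'$, to $\|\xi'\|_2$, and, given $\xi'$, to $(m+\xi')^\top\xi''$. With probability at least $1-\alpha$,
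$$\big|(m+\xi')^\top(m+\xi'')-\|m\|_2^2\big|\le2\epsilon\|m\|_2+\sqrt p\,\epsilon^2\le\tfrac12\|m\|_2^2+3\sqrt p\,\epsilon^2.$$
For large $C_w$, the last term is at most $c_x^2\kappa^2/32$. Before the change $\|m\|_2\le c_x\kappa/8$, so the statistic is at most $7c_x^2\kappa^2/128$. After it $\|m\|_2\ge c_x\kappa/2$, so the statistic is at least $3c_x^2\kappa^2/32$. The threshold lies between these values.

*Case $\psi=\kappa^{-2}$.* For large $C_w$ we have $\epsilon\le c_x\kappa^2/32$. With probability at least $1-e^{-\zeta}$, the statistic is at most $c_x\kappa^2/16$ before the change. After the change it is at least $c_x\kappa^2(\frac14-\frac1{64}-\frac1{16})>c_x\kappa^2/8$.

**Step 4.** Call $j\in D$ *bad* if at least half of its votes are wrong in some run of chunks that ends at $i^*-1$ or starts at $i^*+1$. For $\alpha\le1/16$,
$$\mathbb P(j\text{ is bad})\le2\sum_{r\ge1}2^r\alpha^{r/2}\le8\sqrt\alpha.$$
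Since $\|d\|_2\le C_x\kappa_k$, Markov's inequality gives, for large $C_0$,
$$\mathbb P\Big\{\sum_{j\text{ bad}}d_j^2\ge\frac{c_x^2\kappa_k^2}{25}\Big\}\le\frac{200C_x^2}{c_x^2}\sqrt\alpha\le\frac{e^{-\gamma}}2.$$

Work on $\mathcal G$, outside this event. At least two chunks are watched on each side of $T_{i^*}$. If $j\in D$ is not bad, its bookmark is $i^*-1$ or $i^*$. By (3),
$$\sum_{j\in\widehat D,\ j\text{ bad}}\widehat d_j^{\,2}\le\frac{16}9\cdot\frac{c_x^2\kappa_k^2}{25}<\frac14\|\widehat d_{\widehat D}\|_2^2.$$
One of the bookmarks $i^*-1$ and $i^*$ thus carries more than $3/8$ of $\|\widehat d_{\widehat D}\|_2^2$, and every other bookmark carries less than $1/4$. Hence $\widehat\nu\in\{i^*-1,i^*\}$, which proves the first part of (2). Also,
$$u^\top d\ge\frac34\|\widehat d_J\|_2\ge\frac34\sqrt{\frac3{25}}\,c_x\kappa_k\ge\frac{c_x\kappa_k}4.$$
A union bound over $k$ completes the proof. ∎

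### A.1 Additional Technical Lemmas

**Lemma 1.** *Fix $b$ and $u$ with $\|b\|_2\le2$ and $\|u\|_2=1$. Let $W_t$ be $(u^\top x_t)(y_t-x_t^\top b)$ or $(y_t-x_t^\top b)^2$. Then $\mathbb Ee^{\lambda(W_t-\mathbb EW_t)}\le e^{C\lambda^2}$ for $|\lambda|\le c$. For averages over $h$ fixed times and $1\le\zeta\le h$, each of the following has probability at least $1-e^{-\zeta}$:*

1. *the average of $W_t$ is within $C\sqrt{\zeta/h}$ of its mean;*
2. *the average of $x_t(y_t-x_t^\top b)$ is within $C\sqrt{p\zeta/h}$ of its mean in Euclidean norm.*

**Proof.** Each $W_t$ is a product of two centered Gaussian variables of bounded variance, and is therefore sub-exponential. The moment generating bound and statement 1 are then standard (Vershynin, 2018, Sections 2.7–2.8). Let $\xi$ be the centered average in statement 2. Bernstein's inequality gives $\|\xi_j\|_{L^{2\zeta}}\le C\sqrt{\zeta/h}$. By Minkowski's inequality, $\big\|\|\xi\|_2^2\big\|_{L^\zeta}\le Cp\zeta/h$. Markov's inequality finishes the proof. ∎

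We use the following version of iterative hard thresholding (Jain, Tewari and Kar, 2014). Put $\varrho=c_x/C_x$, $\vartheta=1-\varrho^2/2$ and $s'=s+\lceil s/\varrho^2\rceil$. Start from $b_0=0$. In round $r$, average $x_t(y_t-x_t^\top b_r)$ over the next $h_r=\lceil C_2sL\vartheta^{-2r}\rceil$ odd times. Add $1/C_x$ times this average to $b_r$, and call the result $g$. Let $b_{r+1}$ retain the $\min\{s',p\}$ entries of $g$ that are largest in absolute value. Return $\widehat\beta=b_r$ for the first $r$ with $\vartheta^r\le c_0\kappa$.

**Lemma 2.** *For large $C_2$, this procedure uses $O(sL/\kappa^2)$ observations and stores $O(p)$ numbers. If the coefficient equals $\beta$ throughout, then with probability at least $1-(pn)^{-4}$ all iterates satisfy $\|b_r-\beta\|_2\le\vartheta^r$. In particular, $\|\widehat\beta-\beta\|_2\le c_0\kappa$.*

**Proof.** The sample size is a geometric sum. Let $A$ be the retained set and $\mathcal S$ the support of $\beta$. If $s'<p$, then
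$$\|g_{\mathcal S\setminus A}\|_2^2\le\frac s{s'-s}\|g_{A\setminus\mathcal S}\|_2^2\le\varrho^2\|(g-\beta)_{A\cup\mathcal S}\|_2^2.$$
If $s'\ge p$, the left side vanishes. In both cases,
$$\|b_{r+1}-\beta\|_2\le(1+\varrho)\|(g-\beta)_{A\cup\mathcal S}\|_2.$$

Suppose that $\|b_r-\beta\|_2\le\vartheta^r$. Given $b_r$, the mean of $g-\beta$ is $(I_p-\Sigma/C_x)(b_r-\beta)$, whose norm is at most $(1-\varrho)\vartheta^r$. By Lemma 1, with probability at least $1-pe^{-5L}$, every coordinate of $g$ is within $C\sqrt{L/h_r}$ of its mean. Then
$$\|b_{r+1}-\beta\|_2\le(1-\varrho^2)\vartheta^r+C\sqrt{sL/h_r}\le\vartheta^{r+1}.$$
There are at most $n$ rounds. ∎

## Appendix B. Proofs Related to Theorem 2

**Proof of Theorem 2.** Steps 1–3 use exact arithmetic, and Step 4 counts bits. Large $C_M$ and $C_w$ ensure that $B\ge6$. Condition on all odd-time observations, and suppose that the conclusion of Theorem 1 holds. The reports are now fixed, while the even-time observations and the $U_{bj}$ keep their original law.

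**Step 1.** Fix $k$ and put $\mu=u^\top\Sigma\delta_k\in[c_x\kappa_k/4,\,2C_x]$. Let
$$b^*=\frac{2\lfloor\eta_k/2\rfloor-t_0}\ell\in[B,3B],\qquad f_b=[b^*-b+1]_0^1.$$
Thus $f_b$ is the fraction of the even times in block $b$ that are at most $\eta_k$. Since the rounding is unbiased,
$$z_b=u^\top\Sigma\beta^*_{\eta_k+1}-\mu(f_b+\xi_b)$$
with independent centered variables $\xi_b$.

Given the data, the rounding errors are independent, centered, and each confined to an interval of length one. Hoeffding's lemma and Lemma 1 give $\mathbb Ee^{\lambda\ell\mu\xi_b}\le e^{C\lambda^2\ell}$ for $|\lambda|\le c$. Take $\lambda=\pm g\mu/C_1$, where $g\in(0,1]$ and $C_1$ is large. Along any fixed list of distinct blocks,
$$\exp\Big\{\frac{g\ell\mu^2}{C_1}\sum(\pm\xi_b-g)\Big\}$$
is then a nonnegative supermartingale. By the maximal inequality, with probability at least $1-2e^{-\gamma-3}$,
$$\big|\text{sum of the first }r\text{ of these }\xi_b\big|\le gr+\frac\omega g\quad\text{for all }r,\qquad\omega=\frac{C_1(\gamma+3)}{\ell\mu^2}.\tag{4}$$

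We use (4) four times, with total failure probability at most $8e^{-\gamma-3}\le e^{-\gamma}/2$. First apply it to the first $B$ blocks and to the last $B$ blocks, with $g=\sqrt{\omega/B}$. Since $\omega/B\le C/C_w$, the corresponding averages satisfy
$$|\bar\xi_\pm|\le2\sqrt{\omega/B}\le1/8.\tag{5}$$
Next put $b_0=\lfloor b^*\rfloor$, and apply (4) to the lists $b_0,b_0-1,\dots$ and $b_0+1,b_0+2,\dots$ with $g=\min\{\sqrt\omega,1/8\}$. From now on $g$ has this value.

**Step 2.** Direct calculation gives
$$\phi_b=\frac{f_b+\xi_b-\bar\xi_+}{1+\bar\xi_--\bar\xi_+},\qquad\phi_b-\frac12=\frac{f_b-\frac12+\xi_b-\frac12(\bar\xi_-+\bar\xi_+)}{1+\bar\xi_--\bar\xi_+}.$$
The denominator is at least $3/4$. Moreover,
$$\sum_{b'\le b}\Big(f_{b'}-\frac12\Big)=\frac{b^*-|b-b^*|}2.$$
Let $r=|\widetilde b-b_0|$. Comparing the objective at $\widetilde b$ and at $b_0$, and using (4) and (5), we obtain
$$\frac{r-2}2\le gr+\frac\omega g+\frac r8,\qquad\text{hence}\qquad r\le4+\frac{4\omega}g.\tag{6}$$

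**Step 3.** Write $\widehat\eta=t_0+\ell\widehat b$. If $\omega>1/64$, then
$$|\widehat b-b^*|\le r+6\le10+32\omega\le C\omega.$$
If $\omega\le1/64$, then (6) gives $r\le4$, because $r$ is an integer. Consequently
$$\sum_{b=\widetilde b-4}^{\widetilde b+5}f_b=b^*-\widetilde b+5\in[0,10].$$
By (4), the sum of $\xi_b$ over these ten blocks is at most $12\sqrt\omega$ in absolute value. Together with (5), this yields $|\widehat b-b^*|\le C\sqrt\omega$.

In both cases,
$$|\widehat\eta-\eta_k|\le1+C\ell(\omega+\sqrt\omega)\le C\Big(\frac\gamma{\kappa_k^2}+\frac{\sqrt{\gamma\ell}}{\kappa_k}\Big).$$
The claimed error bound follows from $\kappa_k\le2$ and
$$\ell\le\frac{3w_0}B\le C\Big(1+\frac{\gamma p\psi}{M\kappa^2}\Big).$$

**Step 4.** In any record, the variables $q_{bj}-\mathbb Eq_{bj}$ are independent and have bounded sub-exponential norm. Thus, with probability at least $1-(pn)^{-2}$, every record satisfies
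$$\sum_b|q_{bj}-\mathbb Eq_{bj}|\le C(B+L).$$
A chunk contains at most one change. The means $\mathbb Eq_{bj}$ therefore have at most two nonzero successive differences, and they are $O(\sqrt n)$. Every record then fits in $C(B+L)$ bits. We give each coordinate seven slots of this size, and let the algorithm halt if a slot overflows.

The remaining state consists of $O(p)$ counters and real registers. Round each register to a multiple of $(pn)^{-20}$ after every update. With probability at least $1-(pn)^{-2}$, all $|x_{tj}|$ and $|y_t|$ are $O(\sqrt L)$. On this event and $\mathcal G$, all registers are polynomially bounded in $pn$, so $O(L)$ bits suffice for each.

Every computed sum or average is then within $(pn)^{-10}$ of its exact value, where residuals are taken with respect to the stored coefficient vector. The same holds for each update in Lemma 2. Rounding preserves the independence used above. It affects only the deviation bounds in Appendix A and in (4), all of which have right sides at least $c/n$. The accumulated perturbation of each is at most $C(pn)^{-5}$, so it is absorbed by enlarging the constants.

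The total is $Cp(B+L)$ bits, which is at most $M$ for large $C_B$ and $C_M$. Each observation costs $O(p)$ operations, amortized over a chunk. Each report costs $O(p\log p+pB)=O(pH)$ operations. Adding the failure probabilities proves the theorem. ∎

**Proof of Corollary 1.** In the first pass, run Algorithm 2 with $M=\lceil C_MpL\rceil$, and retain $(u,t_0,\bar z_-,\bar z_+)$ for each report. In the second pass, use blocks of length two, so that $z_b=u^\top x_ty_t$ at a single even time $t$. With the retained $\bar z_\pm$, compute $\widetilde b$ over $w/2\le b\le3w/2$ by keeping a running maximum. Output $t_0+2\widetilde b$.

The proof of (6) used only $|\bar\xi_\pm|\le1/8$, which the first pass provides, and the two remaining applications of (4), which hold with $\ell=2$. The error is therefore at most $C(1+\omega)\le C\gamma/\kappa_k^2$. ∎

## Appendix C. Proofs Related to Theorem 3

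**Proof of Theorem 3.** All constants here are absolute. Put $R=p\psi/M\le\psi$. We will choose a small constant $c_1$ and then a large constant $R_0$. In every instance, $\beta_t^*=0$ up to the change and $\beta_t^*=\delta$ afterwards.

Suppose first that $R\le R_0$. Take $\delta=(\kappa,0,\dots,0)$ and $h=\lceil1/(2\kappa^2)\rceil\le\kappa^{-2}$. The laws with changes at $\Delta$ and at $\Delta+h$ have divergence $h\kappa^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, the error is at least $h/2$ with probability at least $1/4$. This proves the theorem in this case.

Now suppose that $R>R_0$, and define
$$h=\Big\lceil\frac{c_1\sqrt R}{\kappa^2}\Big\rceil,\qquad\theta=h\kappa^2,\qquad N=\Big\lfloor\frac{c_1\psi}\theta\Big\rfloor,\qquad\rho=\frac\psi{2p}.$$
For large $R_0$,
$$1\le\theta\le2c_1\sqrt R,\qquad\frac{c_1\psi}{2\theta}\le N\le\psi\le h,\qquad Nh\le\Delta.$$

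Let $V_1,\dots,V_p$ be independent Bernoulli$(\rho)$ variables, and set $\delta=2\kappa V/\sqrt\psi$. Call $V$ *admissible* if $\psi/4\le\sum_jV_j\le\psi$. By Chebyshev's inequality, this has probability at least $1-8/\psi$. It implies $\|\delta\|_0\le s$ and $\kappa\le\|\delta\|_2\le2\kappa\le1$.

Under hypothesis $i\in\{0,\dots,N\}$, the change is at $\Delta+ih$. *Cell* $i$ is the interval $(\Delta+(i-1)h,\Delta+ih]$, and the $N$ cells form the *window*. Add to the state a label that is blank until the first output and then records the nearest hypothesis. The enlarged state takes at most $2^M(N+2)\le2^{2M}$ values. Let $S_i$ be its value at time $\Delta+ih$.

**Step 1.** We reduce to a Gaussian sequence model. Inside the window, replace the law of the observations by
$$y_t\sim\mathcal N(0,1),\qquad x_t=y_t\,\delta\,\mathbb 1\{t>\eta_1\}+g_t,\qquad g_t\sim\mathcal N(0,I_p),\tag{7}$$
with all $y_t$ and $g_t$ independent. Before the change this alters nothing. After it, the two laws differ only for the pair $(\delta^\top x_t/\kappa_1,\,y_t)$, where $\kappa_1=\|\delta\|_2$. The covariance matrices of this pair are
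$$\begin{pmatrix}1&\kappa_1\\\kappa_1&1+\kappa_1^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+\kappa_1^2&\kappa_1\\\kappa_1&1\end{pmatrix},$$
and the divergence is $\kappa_1^4/2$. For admissible $V$, the total divergence is at most $8Nh\kappa^4\le8c_1\psi\kappa^2\le8c_1$. The replacement thus costs at most $2\sqrt{c_1}+8/\psi$ in total variation.

Let $X_i$ and $Y_i$ be the design matrix and response vector of cell $i$, and put $Z_i=X_i^\top Y_i/\|Y_i\|_2$. Let $\Omega$ consist of the seed, the data before the window, all $Y_i$, and all matrices $X_i-Y_iZ_i^\top/\|Y_i\|_2$. Under (7), $\Omega$ is independent of $V$ and has the same law under every hypothesis. Given $\Omega$ and $V$, under hypothesis $i$ the variables $Z_{rj}$ are independent with
$$Z_{rj}\sim\mathcal N\big(a_rV_j\mathbb 1\{r>i\},\,1\big),\qquad a_r=2\kappa\|Y_r\|_2/\sqrt\psi.$$
Given $\Omega$, the state $S_0$ is fixed and $S_r$ is a function of $(S_{r-1},Z_r)$.

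With probability at least $1-\psi e^{-c\psi}$, all $\|Y_r\|_2^2\le2h$. Fix such an $\Omega$ until the end of Step 4. Then $a_r^2\le a^2:=8\theta/\psi$, and
$$Na^2\le8c_1,\qquad a^2\rho=\frac{4\theta}p,\qquad\psi a^4\le256c_1^2,\qquad p\rho^2\le\frac14.\tag{8}$$
Write $P_i$ for the law of $(V,Z)$ under hypothesis $i$, and $Q$ for the standard Gaussian law of $Z$.

**Step 2.** We approximate $P_{i-1}$ by a law under which $Z\sim Q$. Put
$$\lambda_{ij}=e^{a_iZ_{ij}-a_i^2/2},\qquad\Lambda_{ij}=\prod_{r>i}\lambda_{rj},\qquad o_{ij}=\frac\rho{1-\rho}\Lambda_{ij}\le2\rho\Lambda_{ij}.$$
Under $P_{i-1}$, the density of $Z$ relative to $Q$ is $\prod_j(1-\rho+\rho\lambda_{ij}\Lambda_{ij})$. By (8), its chi-square divergence from $Q$ is at most
$$\exp\{p\rho^2(e^{Na^2}-1)\}-1\le Cc_1.$$
Given $Z$, the $V_j$ are independent with odds $o_{ij}\lambda_{ij}$.

Define $\widetilde P_i$ by drawing $Z\sim Q$, and then drawing the $V_j$ independently with odds $o_{ij}[\lambda_{ij}]_{1/2}^2$. Clipping changes the $j$th success probability by at most $8o_{ij}(\lambda_{ij}-1)^4$. Under $Q$, the variables $o_{ij}$ and $\lambda_{ij}$ are independent, and
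$$\mathbb E_Q(\lambda_{ij}-1)^4=e^{6a_i^2}-4e^{3a_i^2}+6e^{a_i^2}-3\le Ca^4.$$
Therefore
$$\mathrm{TV}(P_{i-1},\widetilde P_i)\le C\sqrt{c_1}+C\psi a^4\le C\sqrt{c_1}.\tag{9}$$

Let $\mathcal J_i=\mathcal I(S_N;V\mid Z_{>i})$, computed under $\widetilde P_i$. Let $\mathsf K_i$ be the conditional law of $S_N$ given $Z_{>i}$ under $Q$. By Pinsker's inequality, the $\widetilde P_i$-law of $(V,Z_{>i},S_N)$ is within $\sqrt{\mathcal J_i/2}$ of the law obtained by drawing $(V,Z_{>i})$ from $\widetilde P_i$ and then $S_N$ from $\mathsf K_i$.

Under $P_i$, the variables $Z_1,\dots,Z_i$ are standard Gaussian and independent of $(V,Z_{>i})$. So the conditional law of $S_N$ given $(V,Z_{>i})$ is exactly $\mathsf K_i$. In addition, $(V,Z_{>i})$ has the same law under $P_i$ and $P_{i-1}$. Using (9) twice, we find that the laws of $(V,S_N)$ satisfy
$$\mathrm{TV}\big(P_{i-1}^{V,S_N},P_i^{V,S_N}\big)\le C\sqrt{c_1}+\sqrt{\mathcal J_i/2}.\tag{10}$$

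**Step 3.** We bound $\mathcal J_i$ by the information retained about each coordinate. For $i\le t\le N$, define under $Q$
$$F_{ij}(t)=\mathcal I\big(S_t;Z_{ij}\mid Z_{i,<j},\ Z_{>i}=z\big)\Big|_{z=Z_{>i}}.$$
This is a bounded nonnegative function of $Z_{i+1},\dots,Z_t$. Once $Z_{>i}$ is fixed, $S_{t+1}$ is a function of $S_t$. By data processing,
$$F_{ij}(t+1)\le F_{ij}(t)\quad\text{for every value of }Z_{>i}.\tag{11}$$
The chain rule gives, for every $t$,
$$\sum_{i\le t}\sum_j\mathbb E_QF_{ij}(t)=\mathcal I(S_t;Z_1,\dots,Z_t)\le2M.\tag{12}$$

Under $\widetilde P_i$, given $Z_{>i}=z$, the pairs $(Z_{ij},V_j)$ are independent across $j$. Each $V_j$ is generated from $Z_{ij}$ with fresh randomness. Under this conditional law, Lemma 3 gives
$$\mathcal I(S_N;V)=\sum_j\mathcal I(S_N,V_{<j};V_j)\le\sum_j\mathcal I(S_N,Z_{i,<j};V_j)\le16a^2\sum_jo_{ij}F_{ij}(N).$$
Averaging over $z$,
$$\mathcal J_i\le32a^2\rho\sum_j\mathbb E_Q\big[\Lambda_{ij}F_{ij}(N)\big].\tag{13}$$

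**Step 4.** We remove the weights $\Lambda_{ij}$ from (13). Fix $i$ and $j$. Write $F=F_{ij}$, and put
$$\Lambda(t)=\prod_{i<r\le t}\lambda_{rj},\qquad G(t)=\Lambda(t)-1-\log\Lambda(t)\ge0.$$
Then $G(i)=0$ and
$$\mathbb E_Q[G(t+1)\mid Z_{i+1},\dots,Z_t]=G(t)+a_{t+1}^2/2.$$
By (11),
$$\mathbb E_Q[G(t+1)F(t+1)]\le\mathbb E_Q[G(t+1)F(t)]\le\mathbb E_Q[G(t)F(t)]+\frac{a^2}2\mathbb E_QF(t).$$
Since $x\ge2\log x$ for all $x>0$, we have $\Lambda(N)\le2+2G(N)$. Summing over $t$ gives
$$\mathbb E_Q\big[\Lambda_{ij}F_{ij}(N)\big]\le2\,\mathbb E_QF_{ij}(N)+a^2\sum_{t=i}^{N-1}\mathbb E_QF_{ij}(t).$$
Sum over $i$ and $j$, and apply (12) at each time $t$. With (13) and (8), this yields
$$\frac1N\sum_{i=1}^N\mathcal J_i\le\frac{32a^2\rho}N\cdot2M(2+Na^2)\le\frac{C\theta M}{pN}\le\frac{C\theta^2}{c_1R}\le Cc_1.\tag{14}$$

**Step 5.** Given $V$, the data after the window are independent of everything earlier, and have the same law under every hypothesis. The final label is therefore generated from $(\Omega,V,S_N)$ in the same way under every hypothesis.

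Combine (10), (14) and Jensen's inequality, integrate over $\Omega$, and undo the replacement of Step 1. For some $i$, the laws of the final label under hypotheses $i-1$ and $i$ in Model 1 are at total variation distance at most
$$C\sqrt{c_1}+16/\psi+\psi e^{-c\psi}.$$
Since $\psi\ge R>R_0$, this is less than $1/4$ for small $c_1$ and large $R_0$.

Suppose that the error were less than $h/2$ with probability above $3/4$, for every hypothesis and every admissible $V$. The label would then be correct with probability above $3/4-8/\psi$ under each hypothesis. The distance would exceed $1/2-16/\psi$, a contradiction.

Hence, on some admissible instance, the error is at least
$$\frac h2\ge\frac{c_1(1+\sqrt R)}{4\kappa^2}$$
with probability at least $1/4$. ∎

### C.1 An Additional Technical Lemma

**Lemma 3.** *Let $Z\sim\mathcal N(0,1)$ and $a,o>0$. Given $Z$, let $V$ be Bernoulli with odds $o\,[e^{aZ-a^2/2}]_{1/2}^2$. If $W$ and $V$ are conditionally independent given $Z$, then*
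$$\mathcal I(W;V)\le16a^2o\ \mathcal I(W;Z).$$

**Proof.** Let $f(z)=\mathbb P(V=1\mid Z=z)$ and $v=o/(1+o)^2$. As a function of the log-odds, $\log\{f(1-f)\}$ has derivative $1-2f\in[-1,1]$. The log-odds stay within $\log2$ of $\log o$, so
$$v/2\le f(1-f)\le2v.$$
Since $|f'|\le af(1-f)$ almost everywhere, $f$ is $2av$-Lipschitz. Let $\Gamma=\mathcal N(0,1)$ and $\bar f=\int f\,d\Gamma$. By concavity, $\bar f(1-\bar f)\ge v/2$.

The Gaussian transportation inequality (Boucheron, Lugosi and Massart, 2013, Theorem 5.5 and Lemma 4.18) states that, for an $A$-Lipschitz function $f$ and any law $\pi$,
$$\Big(\int f\,d\pi-\int f\,d\Gamma\Big)^2\le2A^2\,\mathrm{KL}(\pi\|\Gamma).$$
Bounding the Bernoulli divergence by the chi-square divergence, we obtain
$$\mathrm{KL}\Big(\mathrm{Ber}\Big(\int f\,d\pi\Big)\,\Big\|\,\mathrm{Ber}(\bar f)\Big)\le\frac{8a^2v^2}{v/2}\,\mathrm{KL}(\pi\|\Gamma)\le16a^2o\ \mathrm{KL}(\pi\|\Gamma).$$
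Take $\pi$ to be the conditional law of $Z$ given $W$, and average over $W$. ∎
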